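# Symmetric noise and the sub-Gaussian range of private medians

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smooth sensitivity and propose-test-release both privatize the empirical median by adding noise that is symmetric given the data. We ask how accurate any estimator of this form can be, and we find the optimal deviations with their exact constant. Suppose that the density is at least $L$ near the median, that the failure probability $\alpha$ satisfies $\log n\ll\log(1/\alpha)\ll n$, and that $\delta\le\alpha$. Under $(\varepsilon,\delta)$-differential privacy, symmetric noise forces an error of size $\log^2(1/\alpha)/(4\kappa Ln)$, where $\kappa=e^{-\varepsilon}-1+\varepsilon$. It can preserve the sub-Gaussian deviations of the empirical median, constant included, if and only if $\log(1/\alpha)\le(\frac94+o(1))(\kappa^2n/2)^{1/3}$. Unrestricted private estimators are known to remain sub-Gaussian until $\log(1/\alpha)$ is of order $n$. The proofs rest on a general principle: the tails of symmetric noise are governed by the total variation of the statistic along walks of neighboring data sets.

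**Keywords:** Differential privacy, Median, Sub-Gaussian estimators, Symmetric noise, Large deviations.

## 1. Introduction

Differential privacy [8] limits the effect that one record can have on the distribution of a published result. The most common way to achieve it is to compute a statistic and add symmetric noise. When the worst-case sensitivity of the statistic is too large, the noise is adapted to the data, for instance through smooth sensitivity [13] or propose-test-release [7].

The high probability behavior of private location estimators has been studied for medians [1, 3, 4, 15], multivariate medians [14] and heavy tailed means [10]. A separate line of work looks for better noise distributions to combine with smooth sensitivity [5, 9]. The distributions proposed there are all symmetric.

This paper determines how far such improvements can go for the median. We let the whole distribution of the noise depend on the data, and we let the algorithm decline to answer. Our only requirement is that the noise be symmetric.

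### 1.1 Motivation

Let $X_1,\dots,X_n$ be iid with a density that is at least $L$ near their median $m$, and write $t=\log(1/\alpha)$. For $1\ll t\ll n$, the empirical median $\hat m$ satisfies, with probability at least $1-\alpha$,
$$|\hat m-m|\le(1+o(1))\sqrt{\frac{t}{2nL^2}}.\tag{1}$$
Avella-Medina and Brunel [3] proposed two private medians whose error bounds have a leading term of this order. Both add Laplace noise to the empirical median. Both bounds have a second term of order $t^2/(\varepsilon^2Ln)$, multiplied by further logarithms.

Later work showed that the optimal second term is of order $t/(\varepsilon Ln)$ [15]; see also [1]. The estimators that attain it are not symmetric about $\hat m$. This has a cost, since under symmetric noise the sign of the perturbation is a fair coin, independent of the data and of the size of the perturbation. In particular, on every data set the release is median unbiased for $\hat m$, and it is unbiased whenever it is integrable.

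Do the squares in $t^2/\varepsilon^2$ come from the analysis in [3], from the Laplace distribution, or from symmetry itself? We show that they come from symmetry.

### 1.2 Our contributions

- We characterize the tails of symmetric private noise, for any real statistic of finite global sensitivity and at every data set, through a quantity that we call path sensitivity (Theorems 1 and 2). On regularly spaced data, $k$ changes can displace the median by only $k$ spacings, but they can make it travel back and forth over $k(k+1)/2$ spacings. Symmetric noise must cover the second distance.

  The closest lower bounds are those of Asi and Duchi [1]. They show that noise calibrated to the smooth sensitivity of the median is at least of order $1/(\varepsilon^2n)$. They also bound the risk of unbiased mechanisms in terms of the displacement, which is linear in $k$. Bun and Steinke [5] bound from below the tails of a fixed noise distribution that is to be scaled by smooth sensitivity. Our argument, like theirs, iterates the privacy inequality. Its new ingredient is a reflection between successive steps. Our upper bounds use the score of the approximate inverse sensitivity mechanism [2], with weights chosen to avoid the usual loss of a factor $2$ in $\varepsilon$.

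- For the median, we show in finite samples that the order $t^2/(\varepsilon^2Ln)$ is necessary and sufficient under pure differential privacy (Theorem 3). We then compute the exact asymptotic deviations of the best symmetric estimator, under pure and approximate privacy (Theorem 4). They show a sharp transition at a value of $t$ of order $n^{1/3}$ (Corollary 1).

## 2. Preliminaries

### 2.1 Definitions

Two vectors of $\mathbb R^n$ are *neighbors* if they differ in at most one coordinate. A *mechanism* $\tilde h$ assigns to each $x\in\mathbb R^n$ a random element of $\mathbb R\cup\{\perp\}$, where $\perp$ means "No Reply". When the input is random, we also require measurability in $x$. The mechanism is *$(\varepsilon,\delta)$-differentially private* if
$$\mathbb P[\tilde h(x)\in B]\le e^\varepsilon\,\mathbb P[\tilde h(x')\in B]+\delta$$
for all neighbors $x,x'$ and all Borel sets $B\subseteq\mathbb R\cup\{\perp\}$.

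**Definition 1.** A mechanism $\tilde h$ is *symmetric about* $h:\mathbb R^n\to\mathbb R$ if $\mathbb P[\tilde h(x)\in h(x)+B]=\mathbb P[\tilde h(x)\in h(x)-B]$ for all $x$ and all Borel sets $B\subseteq\mathbb R$.

**Definition 2.** Let $h:\mathbb R^n\to\mathbb R$.

1. A *walk of length $k$ from $x$* is a sequence $x=x^0,x^1,\dots,x^k$ whose consecutive terms are neighbors. Its *variation* is $\sum_{i=1}^k|h(x^i)-h(x^{i-1})|$.
2. The *path sensitivity* $\mathrm{PS}_k(x)$ is the supremum of the variations of these walks.
3. A *path bound* is a sequence of functions $0=V_0\le V_1\le\cdots$ such that, for all neighbors $x,x'$ and all $k\ge0$,
$$|h(x)-h(x')|+V_k(x')\le V_{k+1}(x).\tag{2}$$

The path sensitivity is itself a path bound, and by induction on $k$ it is the smallest one. Its first term is the local sensitivity, and its increments are at most the global sensitivity $\sup_x\mathrm{PS}_1(x)$.

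We now turn to the median. Fix a truncation level $T\in(0,\infty]$ and let $\ell=\lfloor n/2\rfloor$. Given $x$, project its coordinates onto $[-T,T]$ and sort them as $y_{(1)}\le\dots\le y_{(n)}$. Set $y_{(i)}=-T$ for $i\le0$ and $y_{(i)}=T$ for $i>n$. The truncated median is $\hat m_T(x)=y_{(\ell)}$, and $T=\infty$ gives the empirical median. Define
$$W_k(x)=\max_{0\le j\le k}\big(y_{(\ell+j)}-y_{(\ell+j-k)}\big),\qquad V_k(x)=\sum_{i=1}^kW_i(x),\qquad Z_k(x)=\sum_{i=1}^k\big(y_{(\ell+\lceil i/2\rceil)}-y_{(\ell-\lfloor i/2\rfloor)}\big).\tag{3}$$
The $W_k$ are nondecreasing in $k$. They are the quantities from which the smooth sensitivity of the median is computed in [13].

**Lemma 1.** *Let $h=\hat m_T$.*

*(a) For neighbors $x,x'$, we have $|h(x)-h(x')|\le W_1(x)$ and $W_k(x')\le W_{k+1}(x)$. Hence $(V_k)$ in (3) is a path bound.*

*(b) If $x$ has distinct coordinates and $k\le\ell-2$, some walk of length $k$ from $x$ has variation $Z_k(x)$.*

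**Example 1.** If $y_{(\ell-k)},\dots,y_{(\ell+k)}$ are equally spaced with step $s$, then $Z_k=V_k=sk(k+1)/2$. Under the conditions of Lemma 1(b), this is therefore the value of $\mathrm{PS}_k$.

All lemmas are proved in the Appendix.

### 2.2 Background

Besides standard concentration inequalities, we use four known facts.

**(F1) Exponential mechanism** [11]. Suppose that $|\phi_x(\theta)-\phi_{x'}(\theta)|\le1$ for all neighbors $x,x'$ and all $\theta\in\mathbb R$, and that $e^{-\varepsilon\phi_x/2}$ is integrable. Then a draw from the density proportional to $e^{-\varepsilon\phi_x/2}$ is $(\varepsilon,0)$-differentially private.

**(F2) Uniform order statistics.** On an enlarged probability space, the order statistics of $n$ iid uniform variables on $[0,1]$ can be written $U_{(i)}=\Gamma_i/\Gamma_{n+1}$, where $\Gamma_i=E_1+\dots+E_i$ and the $E_i$ are iid standard exponential variables.

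**(F3) Moderate deviations** [6, Theorem 3.7.1]. Let $S_N$ be a sum of $N$ iid centered variables with variance $v>0$ and a finite moment generating function near $0$. If $1\ll u\ll N$, then $\log\mathbb P[S_N\ge\sqrt{2vNu}]\sim-u$.

**(F4) Karamata's inequality.** Let $d,d^*\in\mathbb R^N$ have the same sum. Suppose that for each $j$ the sum of the $j$ largest entries of $d$ is at most that of $d^*$. Then $\sum_ig(d_i)\le\sum_ig(d_i^*)$ for every convex $g$.

## 3. Symmetric noise and path sensitivity

### 3.1 A lower bound via reflections

**Theorem 1.** *Let $\tilde h$ be $(\varepsilon,\delta)$-differentially private and symmetric about $h$. If some walk of length $k$ from $x$ has variation $v$, then*
$$\mathbb P[\tilde h(x)=\perp\text{ or }\tilde h(x)\ge h(x)+v]\ge\frac12e^{-\varepsilon k}-\frac{\delta}{e^\varepsilon-1}.$$
*The same bound holds with $\tilde h(x)\le h(x)-v$ in place of $\tilde h(x)\ge h(x)+v$.*

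*Proof.* By symmetry, for $u\ge0$ we may set
$$g_x(u)=\mathbb P[\tilde h(x)=\perp\text{ or }\tilde h(x)\ge h(x)+u]=\mathbb P[\tilde h(x)=\perp\text{ or }\tilde h(x)\le h(x)-u],$$
and $g_x(0)\ge1/2$. Let $x,x'$ be neighbors and $d=|h(x')-h(x)|$. If $h(x')\ge h(x)$, apply the privacy inequality to $\{\perp\}\cup[h(x')+u,\infty)$. Otherwise apply it to $\{\perp\}\cup(-\infty,h(x')-u]$. In both cases,
$$g_{x'}(u)\le e^\varepsilon g_x(u+d)+\delta.$$
Iterating from the end of the walk back to its start gives
$$\frac12\le g_{x^k}(0)\le e^{\varepsilon k}g_x(v)+\delta\,\frac{e^{\varepsilon k}-1}{e^\varepsilon-1}.\qquad\square$$

### 3.2 A matching mechanism

Fix a path bound $(V_k)$ and $\rho>0$. Following [2], consider the score
$$\phi_x(\theta)=\min\{k\ge0:|\theta-h(x)|\le\rho+V_k(x)\}.$$
By (2) and the triangle inequality, $\phi_x\le\phi_{x'}+1$ for all neighbors $x,x'$.

Given weights $1=w_0\ge w_1\ge\dots\ge w_\infty=0$, let $\tilde h(x)$ have density $w_{\phi_x(\theta)}/C(x)$, where $C(x)\ge2\rho$ is the normalizing constant. This mechanism is symmetric about $h$. Put $J=\phi_x(\tilde h(x))$. For $k\ge1$, the set $\{\phi_x=k\}$ has length $2(V_k(x)-V_{k-1}(x))$, so
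$$|\tilde h(x)-h(x)|\le\rho+V_J(x),\qquad\mathbb P[J=k]\le\frac{w_k\,(V_k(x)-V_{k-1}(x))}{\rho}.\tag{4}$$

The usual weights $e^{-\varepsilon k/2}$ reach only half of the exponent in Theorem 1, because half of the budget is spent on $C(x)$. We avoid this by letting the weights decay slowly on the region that carries most of the mass.

Fix $D>0$, $\delta\in[0,1)$ and $0<\eta\le\min(1,\varepsilon/6)$, and put $\varepsilon'=\varepsilon-3\eta$. Let $M$ be the least positive integer with $De^{-\eta M}\le\eta\rho(1-e^{-\varepsilon'})$. Let $K=M+\lceil\log(1/\delta)/\varepsilon'\rceil$, which is infinite if $\delta=0$. Set
$$w_k=\begin{cases}e^{-\eta k}&\text{if }k\le M,\\ e^{-\eta M-\varepsilon'(k-M)}&\text{if }M<k\le K,\\0&\text{if }k>K.\end{cases}\tag{5}$$
Call $x$ *admissible* if $V_k(x)-V_{k-1}(x)\le D$ for all $1\le k\le K$.

**Theorem 2.** *With the weights (5), the $(\varepsilon-\eta,\delta)$-privacy inequality holds for every pair of admissible neighbors. At an admissible $x$, we have $J\le K$ and*
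$$\mathbb P[J\ge M+j]\le e^{-\varepsilon'j}\quad\text{for all integers }j\ge0.$$

If $D$ bounds the global sensitivity and $V_k=\mathrm{PS}_k$, every $x$ is admissible. The noise then exceeds $\rho+\mathrm{PS}_{M+j}(x)$ with probability at most $e^{-(\varepsilon-3\eta)j}$. For $\delta=0$, this matches Theorem 1 at every data set, up to $\rho$, $\eta$ and a shift $M$ that is logarithmic in $D/\rho$.

*Proof.* For admissible $x$, the choice of $M$ gives
$$\int_{\{\phi_x\ge M+j\}}w_{\phi_x}\le2D\sum_{k\ge M+j}w_k\le2\rho\eta\,e^{-\varepsilon'j}.\tag{6}$$
Dividing by $C(x)\ge2\rho$ proves the tail bound. In particular, $\mathbb P[J\ge K]\le\delta$.

Let $x'$ be an admissible neighbor of $x$. Where $\phi_x<M$, we have $w_{\phi_x}\le e^\eta w_{\phi_{x'}}$. Together with (6) for $j=0$, this yields
$$C(x)\le e^\eta C(x')+2\rho\eta\le(e^\eta+\eta)C(x')\le e^{2\eta}C(x').$$
The same holds with $x$ and $x'$ exchanged. Where $\phi_x<K$, we have $w_{\phi_x}\le e^{\varepsilon'}w_{\phi_{x'}}$, since $\eta\le\varepsilon'$. Thus the density of $\tilde h(x)$ is at most $e^{\varepsilon'+2\eta}=e^{\varepsilon-\eta}$ times that of $\tilde h(x')$, outside a set to which $\tilde h(x)$ gives mass at most $\delta$. $\square$

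## 4. Median estimation

From now on $h=\hat m_T$, and $W_k,V_k,Z_k$ are given by (3). For finite $T$, we have $W_k=2T$ when $k>n$, so the densities of Section 3.2 can be computed in $O(n^2)$ operations.

### 4.1 Finite sample deviations

Fix $L,r>0$ with $2Lr\le1$ and $r\le T$. We work in the model of [3].

**Assumption 1.** The coordinates of $X=(X_1,\dots,X_n)$ are iid, with cdf $F$, density $f$ and median $m$. Moreover, $f\ge L$ on $[m-r,m+r]$ and $|m|+r\le T$.

The last condition is void when $T=\infty$. Let $\Delta_n(\varepsilon,\delta,\alpha)$ be the infimum of the numbers $u$ for which some $(\varepsilon,\delta)$-differentially private $\tilde m$, symmetric about $\hat m_T$, satisfies
$$\mathbb P[\tilde m(X)=\perp\text{ or }|\tilde m(X)-m|>u]\le\alpha$$
for every distribution in Assumption 1. This probability accounts for both the sample and the mechanism. All our lower bounds use a single distribution, the uniform law on $[-1/(2L),1/(2L)]$.

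Put $k_0=\lfloor(Lrn-1)/2\rfloor$.

**Theorem 3.** *(a) Suppose that $nL^2r^2\ge7$. For every positive integer $k\le k_0$ with $64\,e^{\varepsilon k}\max(\alpha,\delta/\varepsilon)\le1$,*
$$\Delta_n(\varepsilon,\delta,\alpha)\ge\frac{k^2}{4Ln}.$$

*(b) Let $T<\infty$, $\varepsilon\le1$, $\alpha\in(0,1)$ and $\lambda=\log(64/\alpha)$. If $nL^2r^2\ge2\lambda$ and $\varepsilon Lrn\ge15\lambda+6\log(4TLn)$, then*
$$\Delta_n(\varepsilon,0,\alpha)\le\sqrt{\frac{\lambda}{2nL^2}}+\frac{73\lambda^2}{\varepsilon^2Ln}.$$

Part (b) has neither the factor $\log n$ nor the factor $\log(1/\delta)$ of the bounds in [3]. For small $\alpha$ and $\delta\le\varepsilon\alpha$, part (a) shows that its second term is optimal up to a numerical constant.

*Proof.* Let $U_i=F(X_i)$, and use the representation (F2). Let $V_k^*$ and $Z_k^*$ be defined by (3) with $\Gamma_i$ in place of $y_{(i)}$. The windows in $Z_k^*$ are nested and each adds one spacing to the previous one. Hence $Z_k^*$ is a combination of $k$ distinct $E_i$ with coefficients $1,\dots,k$. The next lemma transfers the problem to these variables.

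**Lemma 2.** *Suppose that $k_0\ge1$. The event $\mathcal B=\{m-r\le X_{(\ell-k_0)},\ X_{(\ell+k_0)}\le m+r\}$ satisfies $\mathbb P[\mathcal B^c]\le2e^{-nL^2r^2/2}$. On $\mathcal B$, for all $k\le k_0$,*
$$L|\hat m_T(X)-m|\le|U_{(\ell)}-\tfrac12|,\qquad LW_k(X)\le U_{(\ell+k)}-U_{(\ell-k)},\qquad LV_k(X)\le V_k^*/\Gamma_{n+1}.$$
*For the uniform law, we also have $L\hat m_T(X)=U_{(\ell)}-\frac12$ and $LZ_k(X)=Z_k^*/\Gamma_{n+1}$ on $\mathcal B$.*

(a) Take the uniform law and put $Y=Z_k^*/\Gamma_{n+1}$. A uniform spacing has mean $1/(n+1)$ and second moment at most $2/(n+1)^2$. Hence $\mathbb EY=k(k+1)/(2n+2)\ge k^2/(2n)$, and Minkowski's inequality gives $\mathbb EY^2\le2(\mathbb EY)^2$. By the Paley–Zygmund inequality, $Y\ge k^2/(4n)$ with probability at least $1/8$. Since $\mathbb P[\mathcal B^c]\le1/16$, we have $Z_k(X)\ge k^2/(4Ln)$ with probability at least $1/16$.

On this event, apply Theorem 1 to the walk of Lemma 1(b), using the tail that points away from $m$. The lemma applies because $n\ge28$ and $k\le n/4$. The estimator then gives no reply or errs by at least $k^2/(4Ln)$ with probability at least
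$$\frac1{16}\Big(\frac12e^{-\varepsilon k}-\frac\delta\varepsilon\Big)\ge\frac{31}{16}\max(\alpha,\delta/\varepsilon)>\alpha.$$

(b) Use the mechanism of Section 3.2 with $w_k=e^{-\varepsilon k/2}$ and $\rho=1/(\varepsilon^2Ln)$. It is private by (F1), and its noise is controlled as follows.

**Lemma 3.** *Under the conditions of (b), $\mathbb P\big[\mathcal B\cap\{V_J(X)>72.25\,\lambda^2/(\varepsilon^2Ln)\}\big]\le18e^{-\lambda}$.*

By Hoeffding's inequality, $|U_{(\ell)}-\frac12|\le\sqrt{\lambda/(2n)}+1/(2n)$ except with probability $2e^{-\lambda}$. Also $\mathbb P[\mathcal B^c]\le2e^{-\lambda}$. The exceptional events have total probability at most $22e^{-\lambda}\le\alpha$. Since $\lambda>4$, the bound follows from (4) and Lemma 2. $\square$

### 4.2 Exact deviations

A large error can combine three rare events: the spacings near the median are wide, the noise is as large as the variation of a long walk, and $\hat m_T$ is far from $m$. The optimal deviation is found by dividing the exponent $t$ among them.

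For $z\in(0,1)$ and $a,b\ge0$, define
$$\Lambda(z)=-\int_0^1\log(1-zu)\,du=\sum_{j\ge1}\frac{z^j}{j(j+1)},\qquad Q(a,b)=\inf_{0<z<1}\frac{b\,(a+b\Lambda(z))}{z}.$$
Since $z/2\le\Lambda(z)\le z$,
$$ab+b^2/2\le Q(a,b)\le ab+b^2.\tag{7}$$
The function $Q(\cdot,1)$ is an infimum of increasing affine functions, so it is continuous on $[0,\infty)$. By (7) and the identity $Q(a,b)=b^2Q(a/b,1)$, the function $Q$ is continuous on $[0,\infty)^2$.

**Theorem 4.** *Fix $\varepsilon,L,r,T$ and $\sigma\in(0,\infty]$, with $T<\infty$ if $\sigma=\infty$. Let $\alpha=e^{-t}$ and $\delta=\alpha^\sigma$, where $\log n\ll t\ll n$. Then, as $n\to\infty$,*
$$L\,\Delta_n(\varepsilon,\delta,\alpha)\sim\Psi_n:=\max_{(a,b,c)\in\mathcal C}\Big\{\sqrt{\frac{ct}{2n}}+Q(a,b)\frac{t^2}{n}\Big\},$$
*where $\mathcal C=\{(a,b,c)\in[0,\infty)^3:a+\varepsilon b+c\le1,\ \varepsilon b\le\sigma\}$.*

The case $\sigma=\infty$ is pure differential privacy. For finite $T$, the estimators in the proof always reply. They do not use $L$ or $r$, and under pure privacy they do not use $\alpha$ either.

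*Proof.* The proof uses three lemmas. The first separates the position of the empirical median from the spacings around it. Put $k_1=\lceil(4/\varepsilon+2)t\rceil$, so that $k_1\le k_0$ for large $n$. Call $E_i$ *central* if $\ell-k_1<i\le\ell+k_1$. For $k\le k_1$, both $V_k^*$ and $Z_k^*$ are functions of the central variables.

**Lemma 4.** *Fix $\eta>0$. There are a symmetric random variable $\xi$, independent of the central variables, and an event $\mathcal R\subseteq\mathcal B$ with the following properties, uniformly under Assumption 1.*

*(i) $\mathbb P[\mathcal R^c]=o(e^{-2t})$, and $\mathbb P[\xi\ge\sqrt c]=e^{-ct+o(t)}$ for each fixed $c>0$.*

*(ii) On $\mathcal R$, we have $|n/\Gamma_{n+1}-1|\le\eta$ and $U_{(\ell)}-\frac12=\frac{n}{\Gamma_{n+1}}(\xi+\zeta)\sqrt{t/(2n)}$, where $|\zeta|\le\eta$.*

The second shows that the walk and the path bound of Lemma 1 have the same large deviations.

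**Lemma 5.** *Fix $a,b,\eta>0$ and let $k=\lfloor bt\rfloor$. For large $n$,*
$$\mathbb P[Z_k^*\ge(1-\eta)Q(a,b)t^2]\ge e^{-at-o(t)},\qquad\mathbb P[V_k^*>(1+\eta)Q(a,b)t^2]\le e^{-at}.$$

The third supplies the estimator.

**Lemma 6.** *Fix $0<\eta\le\min(1,\varepsilon/6)$ and let $\varepsilon'=\varepsilon-3\eta$. There is an $(\varepsilon,\delta)$-differentially private $\tilde m$, symmetric about $\hat m_T$, with $\mathbb P[\tilde m(X)=\perp]=o(\alpha)$ uniformly under Assumption 1. When it replies, $|\tilde m(x)-\hat m_T(x)|\le1/n+V_J(x)$ for a random integer $J\le M+\lceil\sigma t/\varepsilon'\rceil$, where $M=O(\log n)$. For all $x$ and all integers $j\ge0$, the probability that it replies with $J\ge M+j$ is at most $e^{-\varepsilon'j}$.*

We will also use that $\Psi_n$ is at least a positive constant times $\sqrt{t/n}+t^2/n$, as any interior point of $\mathcal C$ shows.

*Lower bound.* Take the uniform law, an interior point $(a,b,c)$ of $\mathcal C$, and $0<\eta<\sqrt c$. Let $k=\lfloor bt\rfloor$. By Lemmas 4 and 5, the event
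$$\mathcal R\cap\{\xi\ge\sqrt c\}\cap\{Z_k^*\ge(1-\eta)Q(a,b)t^2\}$$
has probability at least $e^{-(a+c)t-o(t)}$. On this event, Lemmas 2 and 4 give
$$L\big(\hat m_T(X)+Z_k(X)\big)\ge u_n:=(1-\eta)^2\Big\{(\sqrt c-\eta)\sqrt{\frac t{2n}}+Q(a,b)\frac{t^2}n\Big\}.$$

Consider any private symmetric estimator. Since $\varepsilon b<\sigma$, we have $\delta=o(e^{-\varepsilon bt})$. Given a sample in the event above, Theorem 1 and Lemma 1(b) show that the output is $\perp$ or at least $u_n/L$ with probability at least $e^{-\varepsilon bt}/4$. The unconditional probability is therefore at least $e^{-(a+\varepsilon b+c)t-o(t)}$, which exceeds $\alpha$ for large $n$. As $m=0$, we obtain $L\Delta_n\ge u_n$ for large $n$.

Now let $\eta\to0$. By uniform continuity, the maximum over a suitable finite set of interior points differs from $\Psi_n$ by an arbitrarily small multiple of $\sqrt{t/n}+t^2/n$. Hence $\liminf L\Delta_n/\Psi_n\ge1$.

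*Upper bound.* Use the estimator of Lemma 6 and put $G=(J-M)_+/t$. The events $\{\tilde m=\perp\}$, $\mathcal R^c$, $\{\xi^2\ge2\}$ and $\{G\ge2/\varepsilon'\}$ each have probability $o(\alpha)$. The remaining outcomes are covered by the finitely many cells
$$\mathcal D_{b,c}=\{\tilde m\ne\perp,\ b\le G<b+\eta,\ c\le\xi^2<c+\eta\},$$
where $b<2/\varepsilon'$ and $c<2$ are nonnegative multiples of $\eta$. Let $\mathcal E$ be an event determined by the central variables. Applying Lemma 6 conditionally on the sample, and then Lemma 4, gives
$$\mathbb P[\mathcal D_{b,c}\cap\mathcal E]\le e^{-(\varepsilon'b+c)t+o(t)}\,\mathbb P[\mathcal E].\tag{8}$$

Cells with $\varepsilon'b+c\ge1+\eta$ therefore have probability $o(\alpha)$. Cells with $\varepsilon'b>\sigma$ are empty for large $n$. For any other cell, put $a=1+\eta-\varepsilon'b-c>0$. Since $M=o(t)$, we have $J\le\lfloor(b+2\eta)t\rfloor\le k_1$ on the cell for large $n$. By (8) and Lemma 5, the part of the cell on which $V_J^*>(1+\eta)Q(a,b+2\eta)t^2$ has probability at most $e^{-(1+\eta)t+o(t)}=o(\alpha)$.

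Thus, outside an event of probability $o(\alpha)$, one of these triples $(a,b,c)$ satisfies
$$L|\tilde m(X)-m|\le(1+\eta)^2\Big\{(\sqrt{c+\eta}+\eta)\sqrt{\frac t{2n}}+Q(a,b+2\eta)\frac{t^2}n\Big\}+\frac Ln.$$
Multiplying the triple by $\varepsilon'/(\varepsilon(1+\eta))=1-O(\eta)$ places it in $\mathcal C$. By uniform continuity, the right side is at most $(1+\omega(\eta)+o(1))\Psi_n$, where $\omega(\eta)\to0$ as $\eta\to0$. All estimates are uniform under Assumption 1, so $\limsup L\Delta_n/\Psi_n\le1$. $\square$

The maximum simplifies unless $\delta$ is much larger than $\alpha$. Define
$$\kappa=e^{-\varepsilon}-1+\varepsilon,\qquad\sigma^*=\frac{\varepsilon(1-e^{-\varepsilon})}{2\kappa},\qquad t_n^*=\frac94\Big(\frac{\kappa^2n}{2}\Big)^{1/3}.$$

**Corollary 1.** *In the setting of Theorem 4, suppose that $\sigma\ge\sigma^*$, which holds whenever $\delta\le\alpha$. Then*
$$L\,\Delta_n(\varepsilon,\delta,\alpha)\sim\max_{0\le c\le1}\Big\{\sqrt{\frac{ct}{2n}}+\frac{(1-c)^2t^2}{4\kappa n}\Big\}.$$
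*In particular, $\Delta_n\sim\sqrt{t/(2nL^2)}$ if and only if $\limsup t/t_n^*\le1$. If $t\gg n^{1/3}$, then $\Delta_n\sim t^2/(4\kappa Ln)$.*

*Proof.* The formula follows from Theorem 4 and the next lemma, applied with $s=1-c$.

**Lemma 7.** *We have $\sigma^*<1$. For $s\ge0$, the maximum of $Q(a,b)$ subject to $a+\varepsilon b\le s$ is $s^2/(4\kappa)$, and every maximizer has $\varepsilon b=\sigma^*s$.*

Divide the formula by $\sqrt{t/(2n)}$, and write $c=u^2$ and $\tau=\sqrt{t^3/(8\kappa^2n)}$. The result is
$$H(\tau)=\max_{0\le u\le1}\{u+\tau(1-u^2)^2\}.$$
The function $H$ is continuous and nondecreasing, with $\max(1,\tau)\le H(\tau)\le1+\tau$. It equals $1$ exactly when $\tau(1-u)(1+u)^2\le1$ on $[0,1]$. The maximum of $(1-u)(1+u)^2$ is $32/27$, attained at $u=1/3$. Finally, $\tau\le27/32$ is equivalent to $t\le t_n^*$. $\square$

At $t=t_n^*$, the maximizing share $c$ jumps from $1$ to $1/9$. The same competition between a Gaussian tail and a stretched exponential tail appears in Nagaev's theorem on sums of independent variables [12].

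## 5. Discussion on relaxations

*Approximate privacy.* For $n^{1/3}\ll t\ll n$, Theorem 4 gives $\Delta_n\sim q(\sigma)t^2/(Ln)$, where
$$q(\sigma)=\max\{Q(a,b):a+\varepsilon b\le1,\ \varepsilon b\le\sigma\}.$$
By Lemma 7, $q(\sigma)<1/(4\kappa)$ exactly when $\sigma<\sigma^*$. So a positive $\delta=\alpha^\sigma$ improves the leading constant only if $\delta>\alpha^{\sigma^*}$. By (7), $q(\sigma)\sim\sigma/\varepsilon$ as $\sigma\to0$, which corresponds to a deviation of $\log(1/\delta)\log(1/\alpha)/(\varepsilon Ln)$. A product of these two logarithms appears in [3], and in this regime symmetric noise cannot avoid it.

*No Reply.* Our lower bounds allow the output $\perp$, counted as a failure as in [3]. For finite $T$, they are matched by estimators that always reply. When $\delta=\alpha^\sigma>0$, the option of not replying lets us remove the bound on $|m|$, but it does not change the leading term of the deviations.

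*Approximate symmetry.* Let $\delta=0$, and suppose only that the two probabilities defining $g_x(u)$ are always within a factor $e^\gamma$ of each other. The proof of Theorem 1, applied to their minimum, gives the lower bound $\frac12e^{-\gamma}e^{-(\varepsilon+\gamma)k}$. A term quadratic in $\log(1/\alpha)$ therefore persists for every fixed $\gamma$. An estimator that avoids it must have tails of very different sizes on some data sets.

## 6. Conclusion

We determined the best deviations that can be obtained by adding symmetric noise to the empirical median. The quadratic dependence on $\log(1/\alpha)/\varepsilon$ in the bounds for smooth sensitivity and propose-test-release is forced by symmetry, whatever the calibration or the noise distribution. For $\delta\le\alpha$, symmetric noise has no first-order cost up to $\log(1/\alpha)=t_n^*$, and it has one beyond that point.

Our exact constants concern fixed $\varepsilon$ and $\log(1/\alpha)\gg\log n$. Outside this range, Theorem 3 gives bounds only up to numerical constants. Theorems 1 and 2 are not specific to the median, and computing the path sensitivity of other robust statistics would show which of them behave in the same way.

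## Appendix

### Proof of Lemma 1

(a) If $x'$ is obtained by increasing one coordinate of $x$, then $y_{(i)}\le y'_{(i)}\le y_{(i+1)}$ for all integers $i$. Hence, for $0\le j\le k$,
$$y'_{(\ell+j)}-y'_{(\ell+j-k)}\le y_{(\ell+j+1)}-y_{(\ell+j-k)}\le W_{k+1}(x).$$
If a coordinate is decreased, then $y_{(i-1)}\le y'_{(i)}\le y_{(i)}$. The same difference is then at most $y_{(\ell+j)}-y_{(\ell+j-k-1)}\le W_{k+1}(x)$. In both cases $|y'_{(\ell)}-y_{(\ell)}|\le W_1(x)$. Summing these bounds gives (2).

(b) At each step, replace the coordinate that is currently the median. Replace it by $x_{(n)}$ at odd steps and by $x_{(1)}$ at even steps.

Suppose that after $2j$ steps the values $x_{(\ell-j+1)},\dots,x_{(\ell+j)}$ have been replaced, $j$ of them by $x_{(1)}$. Exactly $\ell$ coordinates are then at most $x_{(\ell-j)}$, so this value is the median. Once it is replaced by $x_{(n)}$, exactly $\ell-1$ coordinates lie below $x_{(\ell+j+1)}$, which becomes the median. Replacing that value by $x_{(1)}$ gives the hypothesis for $j+1$.

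The condition $k\le\ell-2$ keeps all the indices visited in $\{2,\dots,n-1\}$. The successive values of $\hat m_T$ are $y_{(\ell)},y_{(\ell+1)},y_{(\ell-1)},y_{(\ell+2)},\dots$, so the variation is $Z_k(x)$. $\square$

### Proof of Lemma 2

If $X_{(\ell+k_0)}>m+r$, fewer than $\ell+k_0$ observations are at most $m+r$. The expected number is at least $n/2+Lrn$. If $X_{(\ell-k_0)}<m-r$, at least $\ell-k_0$ observations are below $m-r$. The expected number is at most $n/2-Lrn$. Each event requires a binomial deviation of at least $Lrn/2$, so Hoeffding's inequality bounds its probability by $e^{-nL^2r^2/2}$.

On $\mathcal B$, the order statistics involved lie in $[m-r,m+r]\subseteq[-T,T]$, so they are not truncated. On that interval $|F(u)-F(v)|\ge L|u-v|$, with equality for the uniform law. Since $F(m)=1/2$, the remaining claims follow. $\square$

### Proof of Lemma 3

Let $k=\lceil4\lambda/\varepsilon\rceil\le4.25\lambda/\varepsilon$. We have $Lrn\ge2nL^2r^2>16$, so $k_0\ge Lrn/3$. Thus $\varepsilon k_0\ge5\lambda+2\log(4TLn)$, and in particular $k\le k_0$.

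For $j\le k_0$, the difference $U_{(\ell+j)}-U_{(\ell-j)}$ has the law of $U_{(2j)}$, whose mean is at most $2j/n$. For $j>k_0$, we use $W_j\le2T$. By (4) and Lemma 2,
$$\mathbb P[\mathcal B\cap\{J>k\}]\le2\varepsilon^2\sum_{j>k}je^{-\varepsilon j/2}+2T\varepsilon^2Ln\sum_{j>k_0}e^{-\varepsilon j/2}.$$
Comparing the sums with integrals, this is at most
$$8\Big(1+\frac{\varepsilon k}2\Big)e^{-\varepsilon k/2}+4TLn\,e^{-\varepsilon k_0/2}\le16e^{-\varepsilon k/4}+e^{-\lambda}\le17e^{-\lambda}.$$

Next, Chernoff's bound gives
$$\mathbb P[U_{(2k)}>4k/n]=\mathbb P[\mathrm{Bin}(n,4k/n)<2k]\le e^{-k/2}\le e^{-\lambda}.$$
If $\mathcal B$ holds, $J\le k$ and $U_{(\ell+k)}-U_{(\ell-k)}\le4k/n$, then
$$V_J(X)\le kW_k(X)\le\frac{4k^2}{Ln}\le\frac{72.25\,\lambda^2}{\varepsilon^2Ln}.\qquad\square$$

### Proof of Lemma 4

Let $N=\ell-k_1\sim n/2$. Among $E_1,\dots,E_{n+1}$, let $S_-$ be the sum of the first $N$, let $S_+$ be the sum of the last $N$, and let $S_0$ be the sum of the others. The sum $S_0$ has at most $2k_1+2$ terms, which include all the central variables.

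Put $\xi=(S_--S_+)/\sqrt{2nt}$. It is independent of the central variables. Its numerator is a sum of $N$ iid symmetric Laplace variables of variance $2$, so (F3) gives its tail. Moreover,
$$U_{(\ell)}-\frac12=\frac{2\Gamma_\ell-\Gamma_{n+1}}{2\Gamma_{n+1}},\qquad\big|2\Gamma_\ell-\Gamma_{n+1}-(S_--S_+)\big|\le S_0.$$
Hence (ii) holds on
$$\mathcal R=\mathcal B\cap\{|n/\Gamma_{n+1}-1|\le\eta\}\cap\{S_0\le\eta\sqrt{2nt}\}.$$
The first two events fail with probability exponentially small in $n$. Since $\mathbb Ee^{E_1/2}=2$, the third fails with probability at most $2^{2k_1+2}e^{-\eta\sqrt{nt/2}}$. As $k_1=O(t)$ and $t\ll n$, these probabilities are all $o(e^{-2t})$. $\square$

### Proof of Lemma 5

*The walk.* The variable $Z_k^*$ has the law of $Y=\sum_{j=1}^kjE_j$. The function
$$z\Lambda'(z)-\Lambda(z)=\sum_{j\ge1}\frac{j-1}{j(j+1)}z^j$$
increases continuously from $0$ to $\infty$ on $(0,1)$. Choose $z$ at which it equals $a/b$. Then
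$$b^2\Lambda'(z)=\frac{b\,(a+b\Lambda(z))}z\ge Q(a,b).$$

Let $\mathbb P_z$ have density proportional to $e^{zY/k}$ with respect to $\mathbb P$. The logarithm of its normalizing constant is $-\sum_{j\le k}\log(1-zj/k)=k\Lambda(z)+O(1)$. Under $\mathbb P_z$, the $E_j$ are independent exponential variables with rates $1-zj/k$. So $Y$ has mean $k^2\Lambda'(z)+O(k)$ and variance $O(k^3)$.

By Chebyshev's inequality, the event $\{|Y-k^2\Lambda'(z)|\le k^{7/4}\}$ has $\mathbb P_z$-probability tending to one. Its $\mathbb P$-probability is therefore at least
$$\exp\{-k(z\Lambda'(z)-\Lambda(z))-o(k)\}=e^{-at-o(t)}.$$
On this event, $Y\ge(1-\eta)Q(a,b)t^2$ for large $n$.

*The path bound.* Let $q=\lceil\sqrt k\rceil$ and $k'=q(q+1)\sim bt$. The window maxima in (3) increase with the size of the window, so
$$V_k^*\le q\sum_{p=1}^q\ \max_{0\le j\le pq}\big(\Gamma_{\ell+j}-\Gamma_{\ell+j-pq}\big).$$
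The right side is a maximum over at most $(q^2+1)^q=e^{o(t)}$ choices of index windows $I_1,\dots,I_q$ with $|I_p|=pq$. Each choice gives a sum $\sum_id_iE_i$, where $d_i=q\,\#\{p:i\in I_p\}$.

Any $j$ of the $d_i$ have sum at most $q\sum_p\min(j,pq)$. Nested windows attain this bound for every $j$. Their coefficient vector $d^*$ has the same total as $d$, and it contains each of the values $q,2q,\dots,q^2$ exactly $q$ times.

Fix $z\in(0,1)$ and let $g(u)=-\log(1-zu/k')$, which is convex and increasing on $[0,k']$ with $g(0)=0$. By (F4),
$$\log\mathbb E\exp\Big(\frac z{k'}\sum_id_iE_i\Big)=\sum_ig(d_i)\le q\sum_{p=1}^qg(pq)\le\int_0^{k'}g(u)\,du=k'\Lambda(z).$$
Markov's inequality and a union bound over the choices of windows give
$$\log\mathbb P[V_k^*>(1+\eta)Q(a,b)t^2]\le t\Big(b\Lambda(z)-\frac{z(1+\eta)Q(a,b)}b\Big)+o(t).$$
Choose $z$ with $b(a+b\Lambda(z))/z<(1+\eta)Q(a,b)$. The bracket is then strictly less than $-a$. $\square$

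### Proof of Lemma 6

Take $\rho=1/n$ and the weights (5). If $T<\infty$, let $D=2T$. Every $x$ is then admissible, and Theorem 2 gives all the claims.

If $T=\infty$, then $\delta>0$. Let $D=n$, so that $M=O(\log n)$ and $K=O(t)$. We add a test in the manner of [7], based on
$$A(x)=\min\{k\ge1:W_k(x)>D\}.$$
By Lemma 1(a), the values of $A$ at two neighbors differ by at most one.

Up to a shift by one, $A$ is the statistic computed in the appendix of [3]. It differs from the least number of changes that move the median by more than $D$, which is the definition in the main text of [3] and does not have sensitivity one. Indeed, that number equals $\ell$ if $x$ has $\ell-1$ coordinates at $-D$, one at $0$ and the rest at $D$. It drops to $1$ when the $0$ is replaced by $D$.

Define $\pi(j)=0$ for $j\le K+1$, and
$$\pi(j)=\frac{\delta e^{\eta(j-K-2)}}{1+\delta e^{\eta(j-K-2)}}\quad\text{for }j\ge K+2.$$
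With probability $\pi(A(x))$, run the mechanism of Theorem 2. Otherwise return $\perp$. This estimator is symmetric and replies only at admissible inputs, so the claims about $J$ follow from Theorem 2.

To check privacy, let $x,x'$ be neighbors. Suppose first that $A(x)$ and $A(x')$ are both at least $K+2$. Then both inputs are admissible, and each of $\pi$ and $1-\pi$ changes by a factor of at most $e^\eta$. Combined with Theorem 2, this gives the $(\varepsilon,\delta)$-privacy inequality. Otherwise one input never produces a reply, and the other does so with probability at most $\pi(K+2)\le\delta$. The two output laws are then within $\delta$ in total variation.

Finally, on $\mathcal B$ we have $W_{k_0}(X)\le2r\le D$ for large $n$, so $A(X)>k_0$. Therefore
$$\mathbb P[\tilde m(X)=\perp]\le\mathbb P[\mathcal B^c]+\exp\{\sigma t-\eta(k_0-K-2)\}.$$
This is $o(\alpha)$, because $k_0$ is of order $n$ while $K=O(t)$ and $t\ll n$. $\square$

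### Proof of Lemma 7

The case $s=0$ is trivial, so let $s>0$. Integration gives $z\Lambda(z)=z+(1-z)\log(1-z)$. At $z_0=1-e^{-\varepsilon}$, this formula and its derivative yield
$$\varepsilon-\Lambda(z_0)=\kappa/z_0,\qquad z_0\Lambda'(z_0)+\Lambda(z_0)=\varepsilon.$$
If $a+\varepsilon b\le s$, taking $z=z_0$ in the definition of $Q$ gives
$$Q(a,b)\le s\,\frac b{z_0}-\kappa\Big(\frac b{z_0}\Big)^2\le\frac{s^2}{4\kappa}.$$
The last inequality is strict unless $b=sz_0/(2\kappa)$, that is, unless $\varepsilon b=\sigma^*s$.

Take this $b$ and $a=s-\varepsilon b$. Then
$$\frac ab=\frac{2\kappa}{z_0}-\varepsilon=\varepsilon-2\Lambda(z_0)=z_0\Lambda'(z_0)-\Lambda(z_0)>0.$$
In particular $a>0$, which shows that $\sigma^*<1$. The same identity says that $z_0$ is a stationary point of $z\mapsto(a+b\Lambda(z))/z$. This function is convex on $(0,1)$, since it is $a/z$ plus a power series with positive coefficients. Hence $z_0$ attains the infimum, and $Q(a,b)=s^2/(4\kappa)$. $\square$
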